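# DENSITY ESTIMATION BY AVERAGED SHIFTED WAVELET KERNELS: SHARP BIAS AND OPTIMAL SHIFTS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Averages of $q$ shifted copies of a linear wavelet density estimator of order $m$, with a common bandwidth $h$, are studied for spline-wavelets and Daubechies wavelets. For densities with $2m$ square integrable derivatives, the integrated bias is derived with exact constants, uniformly in $q$. It is of order $(h/q)^m+h^{2m}$ for equally spaced, equally weighted shifts when $q$ is a power of two.

For Daubechies wavelets with $m\ge2$ and such $q$, this design is shown to be, up to translation, the unique minimizer of the leading bias constant among all shifts and all real weights summing to one. For almost all integers $q$ it loses a power of $q$. For both families, the best risk of a $q$-shift average over a Sobolev ball of smoothness $s\in[m,2m]$ is shown to be of exact order $n^{-2s/(2s+1)}+(nq)^{-2m/(2m+1)}$.

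*Key words and phrases:* Asymptotics, averaged shifted kernel, bias reduction, Daubechies wavelets, density estimation, efficiency, optimal quadrature, projection kernel.

## 1. Introduction

Let $X_1,\dots,X_n$ be a random sample from a density $f$ on $R$. Given an orthonormal scaling function $\phi$, put $K(x,y)=\sum_{k\in Z}\phi(x-k)\phi(y-k)$ and $K_h(x,y)=h^{-1}K(x/h,y/h)$. This article is concerned with the estimators

$$\hat f_\mu(x)=\frac1n\sum_{i=1}^nK_h^\mu(x,X_i),\qquad K^\mu_h(x,y)=\sum_{\ell=1}^q\omega_\ell K_h(x+t_\ell h,\,y+t_\ell h).\tag{1.1}$$

The shifts $t_\ell\in R/Z$ are arbitrary, and the weights $\omega_\ell$ are real with sum one. We call $\mu=\sum\omega_\ell\delta_{t_\ell}$ a *design*, and write $\mathcal D_q$ for the set of designs with at most $q$ shifts. The *uniform design* has $t_\ell=\ell/q$ and $\omega_\ell=1/q$. Its kernel and estimator are denoted by $K_h^{(q)}$ and $\hat f_q$.

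Suppose that $K$ is of order $m$, that is, it reproduces the polynomials of degree less than $m$, while $b_m(x)=x^m-\int K(x,y)y^mdy\not\equiv0$. Let $Lip^{\nu,\alpha}$ consist of the functions whose $\nu$th derivative is Hölder of exponent $\alpha\in(0,1]$. For $f\in Lip^{m,\alpha}$, Huang (1999, Theorems 3.2 and 5.4) proved that

$$E\hat f_q(x)-f(x)=-\frac{f^{(m)}(x)}{m!}\,\frac1q\sum_{\ell=1}^qb_m\Big(\frac xh+\frac\ell q\Big)h^m+O(h^{m+\alpha}),\tag{1.2}$$

with a remainder bound free of $x$ and $q$. That paper also showed that $\int_0^1b_m=0$ and gave an upper bound for the variance. These results do not say how small the bias becomes, how many shifts are needed, or whether other shifts would do better. We address these three questions.

The closest earlier work is as follows. For histograms ($m=1$), Scott (1985) found the integrated mean squared error (IMSE) of the uniform design, and Arlot and Genuer (2014) treated random shifts in regression. As $q\to\infty$ the kernel becomes the autocorrelation of $\phi$, which is known to be of order $2m$ (Saito and Beylkin (1993)). For a single grid, sharp error formulae are in Unser (1996) and Blu and Unser (1999), and Cattaneo, Farrell and Feng (2020) correct the bias by means of a second basis of higher order. Huang (1999) also cites an unpublished manuscript on averaged spline kernels, which we have not seen.

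The choice of shifts turns out to be a problem of optimal quadrature. For splines it is the problem solved by Zhensykbaev (1977). For Daubechies wavelets the Fourier weights of the problem are not monotone, and depend on the binary digits of the frequency. Our main result, Theorem 5.1, solves it exactly when $q$ is a power of two. The idea of minorizing the weights by a sum of convolution squares is taken from Krieg and Vybíral (2023) and the work surveyed there, where it gives bounds up to constants. The new step is a minorant that loses nothing.

Section 2 collects notation and assumptions. Bias and variance are treated in Sections 3 and 4, and the choice of shifts in Section 5. Section 6 determines the best risk attainable with $q$ shifts.

## 2. Preliminaries

Throughout, $\phi$ is the real, right-continuous scaling function of a multiresolution approximation of order $m$, with $\int\phi=1$ and $|\phi(x)|\le Ce^{-c|x|}$. Write $\tilde g(\xi)=\int g(x)e^{-2\pi i\xi x}dx$ and $\Phi(x)=\int\phi(y)\phi(y-x)dy$. The $L_2$ norm is $\|\cdot\|$.

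The following facts are standard (Daubechies (1992), Chapters 5 and 6). We have $\sum_k\phi(x-k)=1$, $\sum_k|\tilde\phi(\xi+k)|^2=1$ and $|\tilde\phi(\xi)|^2=\prod_{j\ge1}M(\xi/2^j)$, where

$$M(\xi)+M(\xi+\tfrac12)=1,\qquad M(\xi)=\cos^{2m}(\pi\xi)\,p(\xi).$$

The function $p$ is smooth, even and of period one, with $p(0)=1$ and $p(1/2)>0$. Consequently

$$|\tilde\phi(\xi)|^2=(2\sin\pi\xi)^{2m}U(\xi),\qquad U(\xi)=\frac{w(\xi)}{(2\pi\xi)^{2m}},\qquad w(\xi)=\prod_{j\ge1}p(\xi/2^j).\tag{2.1}$$

**Definition 2.1.** We call $\phi$ *nondegenerate* if $p>0$ everywhere. For a design $\mu$, put $\mu_k=\sum_\ell\omega_\ell e^{2\pi ikt_\ell}$. For integers $k\neq0$ put $\gamma_k=U(k)$, and let

$$\beta=\sum_{k\ne0}\gamma_k,\qquad B(\mu)=\sum_{k\ne0}\gamma_k|\mu_k|^2.$$

For the uniform design, $B(\mu)$ equals $B_q=\sum_{k\ne0}\gamma_{qk}$.

**Proposition 2.2.**

(a) *We have $\gamma_{2k}=4^{-m}\gamma_k$, and $\gamma_k=16^{-m}p(1/2)|\tilde\phi(k/2)|^2$ for odd $k$. Hence $\beta=p(1/2)/\{4^m(4^m-1)\}$, and $B_q=\beta q^{-2m}$ if $q$ is a power of two.*

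(b) *We have $B(\mu)=(m!)^{-2}\int_0^1\{\sum_\ell\omega_\ell b_m(x+t_\ell)\}^2dx$.*

(c) *If $\phi$ is nondegenerate, then $\log w$ is Lipschitz on $R$, and $|\tilde\phi(k+\xi)|^2=\gamma_k(2\pi\xi)^{2m}e^{O(|\xi|)}$ uniformly in $k\ne0$ and $|\xi|\le1/2$.*

**Proof.** Part (a) follows from (2.1), the relation $U(2\xi)=4^{-m}p(\xi)U(\xi)$, and $\sum_{k\ \rm odd}|\tilde\phi(k/2)|^2=1$.

For (b), the periodic function $x\mapsto\int K(x,y)e^{2\pi i\xi(y-x)}dy$ has Fourier coefficients $\overline{\tilde\phi(\xi)}\tilde\phi(\xi+k)$. It also equals $1-b_m(x)(2\pi i\xi)^m/m!+O(|\xi|^{m+1})$. Letting $\xi\to0$ shows that the $k$th coefficient of $b_m/m!$ has squared modulus $\gamma_k$ for $k\ne0$. Now use $\int_0^1b_m=0$ and Parseval's identity.

For (c), a Lipschitz constant of $\log p$ is also one of $\log w$, because $\sum_{j\ge1}2^{-j}=1$. The estimate then follows from (2.1). ∎

Thus $\beta=b_{2m}/(2m)!$ in the notation of Huang (1999). Its closed form is known; see Blu and Unser (1999).

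**Example 1.** (Battle-Lemarié spline-wavelets, including Haar.) Here $1/w(\xi)=\sum_k\{\sin\pi\xi/(\pi(\xi+k))\}^{2m}$. So $\phi$ is nondegenerate, $\gamma_k=(2\pi k)^{-2m}$, and $B_q=\beta q^{-2m}$ for every $q$.

**Example 2.** (Daubechies wavelets, with any choice of phase.) Here $p(\xi)=P_m(\sin^2\pi\xi)\ge1$, where

$$P_m(x)=\sum_{j=0}^{m-1}\binom{m-1+j}{j}x^j.$$

These scaling functions are also nondegenerate.

## 3. Asymptotic Bias

We begin with the pointwise bias. The next identity is the kernel form of the autocorrelation filtering in Saito and Beylkin (1993). For $m=1$ it gives the triangular weights of Scott (1985).

**Proposition 3.1.** *Let $q=2^J$ and $a_k=q^{-1}\Phi(k/q)$. Then*

$$K_h^{(q)}(x,y)=\sum_ka_kK_{h/q}(x-kh/q,\,y).\tag{3.1}$$

*Moreover, $\sum_ka_k(k/q)^j$ equals $1$ for $j=0$, vanishes for $0<j<2m$, and equals $(-1)^{m+1}(2m)!\,\beta(1-q^{-2m})$ for $j=2m$.*

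**Proof.** Take $h=1$ and expand $\phi(x)=\sum_ic_i\sqrt q\,\phi(qx-i)$. The $c_i$ decay exponentially, and $\sum_lc_{i-l}c_{j-l}=\Phi((i-j)/q)$ by orthonormality. Hence

$$K^{(q)}_1(x,y)=\frac1q\sum_{l\in Z}\phi\Big(x-\frac lq\Big)\phi\Big(y-\frac lq\Big)=\sum_{i,j}\Phi\Big(\frac{i-j}q\Big)\phi(qx-i)\phi(qy-j),\tag{3.2}$$

which is (3.1). For small $\xi$ the same expansion gives

$$\sum_ka_ke^{-2\pi ik\xi/q}=\frac{|\tilde\phi(\xi)|^2}{|\tilde\phi(\xi/q)|^2}=\prod_{j=1}^JM(\xi/2^j).$$

Now $1-M(\xi)=M(\xi+1/2)\sim(4^m-1)\beta(2\pi\xi)^{2m}$ as $\xi\to0$. So the product is $1-\beta(1-q^{-2m})(2\pi\xi)^{2m}+o(\xi^{2m})$, and the moments follow. ∎

**Theorem 3.2.** *Let $f\in Lip^{\nu,\alpha}$ be a density, where $m\le\nu\le2m$. Uniformly in $x$, in $h\le1$ and in $q=1,2,4,\dots$,*

$$E\hat f_q(x)-f(x)=-\frac{f^{(m)}(x)}{m!}b_m\Big(\frac{qx}h\Big)\Big(\frac hq\Big)^m+T(x)+O\Big(h^{\nu+\alpha}+\Big(\frac hq\Big)^{m+1}\Big),$$

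*where $T=0$ if $\nu<2m$, and $T(x)=(-1)^{m+1}\beta f^{(2m)}(x)h^{2m}$ if $\nu=2m$.*

**Proof.** On each unit interval, $f$ is within a fixed constant of its Taylor polynomial. These polynomials therefore have bounded $L_1$ norms there, so $f,\dots,f^{(\nu)}$ are bounded.

Put $g=h/q$. Use (3.1), and apply (1.2) with one shift and bandwidth $g$. Since $b_m$ has period one,

$$E\hat f_q(x)=\sum_ka_kf(x-kg)-\frac{g^m}{m!}b_m\Big(\frac xg\Big)\sum_ka_kf^{(m)}(x-kg)+O(g^{\min(\nu+\alpha,\,m+1)}).$$

The absolute moments $\sum_k|a_k||k/q|^t$ are bounded in $q$ for each $t\ge0$. By Taylor's formula and Proposition 3.1, the first sum is $f(x)+(1-q^{-2m})T(x)+O(h^{\nu+\alpha})$, and the second is $f^{(m)}(x)+O(h^{\nu+\alpha-m})$. Finally, $q^{-2m}T(x)=O(g^{m+1})$. ∎

We turn to arbitrary designs. Let $A$ be the integral operator with kernel $K_h^\mu$, so that $E\hat f_\mu=Af$ and $\|A\|\le\sum|\omega_\ell|$. Put $f_\tau=f(\cdot-\tau)$ and

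$$\mathcal E_\mu(\xi)=(1-|\tilde\phi(\xi)|^2)^2+|\tilde\phi(\xi)|^2\sum_{k\ne0}|\mu_k|^2|\tilde\phi(\xi+k)|^2,\qquad I_\mu(f,h)=\int|\tilde f(\xi)|^2\mathcal E_\mu(h\xi)d\xi.$$

Part (a) below adapts the error kernel of Blu and Unser (1999).

**Proposition 3.3.** (a) *For $f\in L_2$ we have $h^{-1}\int_0^h\|Af_\tau-f_\tau\|^2d\tau=I_\mu(f,h)$. If $\tilde f$ vanishes for $|\xi|\ge1/(2h)$, the integrand does not depend on $\tau$.*

(b) *If $\phi$ is nondegenerate then, uniformly over all designs and $|\xi|\le1/2$,*

$$\mathcal E_\mu(\xi)=\{B(\mu)(2\pi\xi)^{2m}+\beta^2(2\pi\xi)^{4m}\}e^{O(|\xi|)}.$$

**Proof.** By Poisson summation, the Fourier transform of $Af_\tau-f_\tau$ is

$$e^{-2\pi i\tau\xi}\sum_ke^{2\pi ik\tau/h}\big\{\mu_k\tilde\phi(h\xi)\overline{\tilde\phi(h\xi-k)}-\delta_{k0}\big\}\tilde f(\xi-k/h).$$

Apply Parseval's identity in $\tau$, integrate in $\xi$, and replace $\xi$ by $\xi+k/h$ in the $k$th term. This gives the identity in (a). In the band-limited case at most one term is nonzero at each $\xi$, so the modulus is free of $\tau$.

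Part (b) follows from Proposition 2.2(c), because $1-|\tilde\phi(\xi)|^2=\sum_{k\ne0}|\tilde\phi(\xi+k)|^2$ and $|\tilde\phi(\xi)|^2=e^{O(|\xi|)}$ on $[-1/2,1/2]$. ∎

**Theorem 3.4.** *Let $\phi$ be nondegenerate, and let $f$ be a density in the Sobolev space $H^{2m}$. As $h\to0$,*

$$\|E\hat f_\mu-f\|^2=\big\{B(\mu)\|f^{(m)}\|^2h^{2m}+\beta^2\|f^{(2m)}\|^2h^{4m}\big\}(1+o(1)).\tag{3.3}$$

*For each fixed $L$, this holds uniformly over all translates of $f$ and all designs with $\sum|\omega_\ell|\le L$, whatever their number of shifts.*

**Proof.** Split $f=f_1+f_2$, where $\tilde f_1$ is the restriction of $\tilde f$ to $|\xi|<1/(2h)$. By Proposition 3.3 and dominated convergence, $\|Af_1-f_1\|^2=I_\mu(f_1,h)$ has the form of the right side of (3.3), uniformly over all designs. Also $\|Af_2-f_2\|\le(1+L)\|f_2\|=o(h^{2m})$. This is negligible because $\|f^{(2m)}\|>0$. ∎

Write $|f|_s^2=\int|2\pi\xi|^{2s}|\tilde f(\xi)|^2d\xi$. For nondegenerate $\phi$ and $m\le s\le2m$, the same splitting gives

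$$\|E\hat f_q-f\|^2\le C\big(B_qh^{2m}|f|_m^2+h^{2s}|f|_s^2\big).\tag{3.4}$$

## 4. Asymptotic Variance

The constant in the variance bound of Huang (1999, Theorem 5.5) tends to one as $q\to\infty$. The true limit is smaller. Define

$$d_k=\int|\tilde\phi(\xi)|^2|\tilde\phi(k-\xi)|^2d\xi,\qquad v(\mu)=\sum_{k\in Z}d_k|\mu_k|^2.$$

We have $\sum_kd_k=1$. Also $d_0=\|\Phi\|^2=\int|\tilde\phi|^4<1$, because $|\tilde\phi|$ is continuous and at most one. Every design has $v(\mu)\ge d_0$. For the uniform design, $v(\mu)$ equals $v_q=\sum_kd_{qk}\le1$, and $v_q\to d_0$.

**Theorem 4.1.** *Let $h\to0$.*

(a) *If $f\in L_2$, then $\int\operatorname{Var}\hat f_\mu(x)dx=\{v(\mu)+o(1)\}/(nh)$, with the same uniformity as in Theorem 3.4.*

(b) *If $f$ is bounded and continuous at $x$, and $q\to\infty$ through powers of two, then $nh\operatorname{Var}\hat f_q(x)\to\|\Phi\|^2f(x)$.*

**Proof.** The function $V_\mu(y)=\int K_1^\mu(x,y)^2dx$ has period one and is at most $C(\sum|\omega_\ell|)^2$. Its mean is

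$$\sum_{\ell,\ell'}\omega_\ell\omega_{\ell'}\sum_j\Phi^2(j+t_\ell-t_{\ell'})=v(\mu),$$

since $\sum_j\Phi^2(j+t)$ has Fourier coefficients $d_k$. Now

$$\int\operatorname{Var}\hat f_\mu(x)dx=\frac1{nh}\int f(y)V_\mu(y/h)dy-\frac1n\|Af\|^2.\tag{4.1}$$

If $f$ is replaced by $h^{-1}\int_0^hf_\tau d\tau$, the integral on the right becomes $v(\mu)$. This replacement changes $f$ by $o(1)$ in $L_1$, which proves (a).

For (b), use (3.2), the identity $\sum_i\phi(\cdot-i)=1$ and the uniform continuity of $\Phi$. They show that $K_1^{(q)}(x,y)-\Phi(x-y)\to0$ uniformly. Also $|K_1^{(q)}(x,y)|\le Ce^{-c|x-y|}$, with constants free of $q$. Dominated convergence therefore applies to

$$nh\operatorname{Var}\hat f_q(x)=\int K_1^{(q)}\Big(\frac xh,\frac xh+t\Big)^2f(x+ht)dt-h\{E\hat f_q(x)\}^2.\qquad∎$$

## 5. Averaged Shifted Kernel Estimator: Optimal Shifts

By Theorem 3.4, the design affects the asymptotic bias only through $B(\mu)$. We now minimize this constant.

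**Example 1.** (continued) For splines, $B(\mu)^{1/2}$ is the largest error of the rule $\sum\omega_\ell g(t_\ell)$ for $\int_0^1g$, over periodic $g$ with $\int_0^1|g^{(m)}|^2\le1$. Zhensykbaev (1977) proved that the rectangle rule minimizes this error among all rules with $q$ nodes. That is,

$$\sum_{k\ne0}k^{-2m}|\mu_k|^2\ge q^{-2m}\sum_{k\ne0}k^{-2m},\qquad\mu\in\mathcal D_q.\tag{5.1}$$

Hence $\min_{\mathcal D_q}B(\mu)=\beta q^{-2m}$ for every $q$.

**Theorem 5.1.** *Let $\phi$ be a Daubechies scaling function of order $m\ge2$, and let $\mu\in\mathcal D_q$.*

(a) *If $q$ is a power of two, then $B(\mu)\ge\beta q^{-2m}$. Equality holds if and only if $\mu$ is a translate of the uniform design.*

(b) *For every $q$, we have $B(\mu)\ge\frac34\beta q^{-2m}$.*

The proof needs three lemmas. Let $\Lambda(y)=\max(1-|y|,0)$. For integers $k\ge1$ and $y\ge0$, define

$$H_k(y)=\begin{cases}2\Lambda(y)+\Lambda(y-k),&k\text{ even},\\6\Lambda(2y)+4\Lambda(2y-k)+\Lambda(2y-2k),&k\text{ odd}.\end{cases}$$

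**Lemma 5.2.** *If $q$ is even and $\mu\in\mathcal D_q$, then $\sum_{j\ge1}H_k(j/q)|\mu_j|^2\ge1$ for every $k\geq 1$.*

**Proof.** Let $(e_i)$ be a nonnegative sequence with finite support. The matrix $(\sqrt{e_ie_j}\,\mu_{i-j})$ is Hermitian, has rank at most $q$, and has trace $\sum e_i$. The Cauchy–Schwarz inequality for its eigenvalues gives

$$\sum_j\Big(\sum_ie_ie_{i+j}\Big)|\mu_j|^2\ge\frac1q\Big(\sum_ie_i\Big)^2.$$

This is a form of the Schur product inequality of Vybíral (2020).

For even $k$, let $e_i=1$ on two blocks of $q$ consecutive integers, starting at $0$ and $kq$. For odd $k$, let $e_i$ take the values $1,2,1$ on three blocks of $q/2$ consecutive integers, starting at $0$, $kq/2$ and $kq$. Set $e_i=0$ elsewhere.

In both cases $\sum e_i=2q$. The inner sum is $qH_k(|j|/q)$ in the first case and $(q/2)H_k(|j|/q)$ in the second. If $S$ denotes the sum in the lemma, we obtain $2+2S\ge4$ and $6+2S\ge8$, respectively. ∎

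Put $r=m-1\ge1$, $P=P_m$, $p_1=p(1/2)$, $p_2=p(1/4)$ and $p_3=p(3/8)$. Comparing coefficients gives

$$0\le P'(x)\le2rP(x),\qquad P(tx)\ge t^rP(x),\qquad 0\le t,x\le1.\tag{5.2}$$

Thus $p$ increases on $[0,1/2]$ and $|(\log p)'|\le2\pi r$. Using also $M(1/4)=1/2$, we get

$$p_1=\binom{2r+1}r\ge3^r,\qquad p_2=2^r,\qquad p_1\le2^rp_2,\qquad p_3\ge p_1\sin^{2r}\frac{3\pi}8\ge2.55^r.\tag{5.3}$$

For dyadic rationals $y>0$, let

$$\Pi(y)=\prod_{j\ge0}p(2^jy),\qquad\Gamma(y)=\Pi(y)U(y).$$

Only finitely many factors of $\Pi(y)$ differ from one, and $\Pi(y)$ depends only on the distance from $y$ to $Z$. We have $\Gamma(k)=\gamma_k$ at integers, and $\Gamma(2y)=4^{-m}\Gamma(y)$. Let $S_o$ and $S_e$ be the sums of $\gamma_k$ over the positive odd and the positive even integers.

**Lemma 5.3.**

(a) *For dyadic $t\in(0,1/2)$ we have $\Pi(t)\ge p_1p_2$. If also $t>1/8$ and $t\ne1/4$, then $\Pi(t)\ge p_1p_2p_3$.*

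(b) *We have $\Gamma(y)\ge\gamma_1y^{-2m}$. If $y$ is not an integer power of two, then $\Gamma(y)\ge2.55\,\gamma_1y^{-2m}$.*

(c) *We have $S_o\le1.24\gamma_1$ and $S_e\le0.09\gamma_1$. Hence $\beta\le2.66\gamma_1$.*

(d) *Fix an integer $j\ge1$ and a sign, and put $u(t)=U(j\pm t)$. Then $u(t')/u(t)\le3.5^r$ for $t,t'\in[0,1/4]$, and $u(t')/u(t)\le5.1^r$ for $t,t'\in[1/4,1/2]$. Also $u(0)/u(t)\le12.5^r$ for $t\in[0,1/2]$.*

**Proof.** (a) The sequence of distances from $2^it$ to $Z$ ends with $1/4,1/2,0,0,\dots$. Under the extra condition it also has a term in $(1/4,1/2)$. The last such term $\sigma$ is followed by $1-2\sigma\le1/4$, so $\sigma\ge3/8$.

(b) The function $\Pi(y)w(y)=(2\pi y)^{2m}\Gamma(y)$ is invariant under doubling. At powers of two it equals $p_1p_2w(1/4)$. Any other $y$ can be moved into $(1/4,1/2)$, where the function is at least $p_1p_2p_3w(1/4)$ by (a).

(c) The function $(1-x)^mP(x)$ has derivative $-mp_1x^r(1-x)^r$, so it is concave on $[0,1/2]$. It agrees with $1-x$ at both ends of that interval. Hence $M(\xi)\ge\cos^2\pi\xi$ for $|\xi|\le1/4$, and $|\tilde\phi(1/2)|^2\ge4/\pi^2$. Proposition 2.2(a) now gives

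$$S_o=\frac{\gamma_1}{2|\tilde\phi(1/2)|^2}\le\frac{\pi^2}8\gamma_1,\qquad S_e=\frac{S_o}{4^m-1}\le\frac{S_o}{15}.$$

(d) Write $U(z)=p(z/2)G(z)$, where $G(z)=(2\pi z)^{-2m}\prod_{i\ge2}p(z/2^i)$. At $z=j\pm t$, the factor $p(z/2)$ is $p(t/2)$ or $p(1/2-t/2)$. It varies by a factor at most $2^r$ over $t\in[0,1/2]$, by (5.3). Over $t\in[0,1/4]$ it varies by a factor at most $\exp\{2r\sin^2(\pi/8)\}\le1.4^r$, by (5.2).

Let $z<z'$ lie in one interval $[l/4,(l+1)/4]$ with $l\ge2$. Then $\log\{G(z')/G(z)\}\le\pi r/4$. If $l\ge4$, the interval lies in $[2^{J-1},2^J]$ for some $J\ge1$. The factors of $G$ with $i>J$ increase there. Since $2m\le4r$,

$$\log\frac{G(z)}{G(z')}\le4r\log(1+2^{-J-1})+\frac{\pi r}2\Big(\frac12-2^{-J}\Big).$$

The right side is $4r\log(5/4)$ for $J=1$, and at most $r\{\pi/4+(2-\pi/2)2^{-J}\}$ for $J\ge2$. Both are below $0.9r<r\log2.5$.

Multiplying the bounds for the two factors gives $3.5^r$, $5^r$ and $12.5^r$. This covers every ratio except $U(z)/U(z')$ with $1/2\le z<z'\le1$, and such a ratio does not occur in the third assertion. Since $w$ increases on $[0,1]$, such a ratio is at most $(z'/z)^{4r}$. This is below $3.5^r$ on $[3/4,1]$ and below $5.1^r$ on $[1/2,3/4]$. ∎

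**Lemma 5.4.** *Let $H=\sum_{k\ge1}\gamma_kH_k$. Then $H=\Gamma$ at the positive integers, and $H<\Gamma$ at all other positive dyadic rationals.*

**Proof.** The first assertion holds because $H_k(l)=\delta_{kl}$ for integers $l\ge1$.

Consider $0<y<1$. The function $H$ is linear on $[0,1/2]$ and on $[1/2,1]$, with

$$H(0)=2S_e+6S_o<8\gamma_1,\qquad H(1/2)=S_e+4\gamma_1<4.1\gamma_1,\qquad H(1)=\gamma_1.$$

For $y\le1/2$, Lemma 5.3(b) gives $\Gamma(y)\ge16\gamma_1>H(y)$. For $1/2<y<1$ it gives

$$\Gamma(y)\ge2.55\gamma_1\{1+4(1-y)\}>\gamma_1\{1+6.2(1-y)\}\ge H(y).$$

Now let $y>1$ be a noninteger. Write $y=2(j\pm t)$ with $j\ge1$ and $0<t<1/2$. Only $k=2j$, $k=4j\pm1$ and $k=2j\pm1$ contribute to $H(y)$. With $u$ as in Lemma 5.3(d),

$$\gamma_{2j}=4^{-m}u(0),\quad\gamma_{4j\pm1}=16^{-m}p_1p_2u(\tfrac14),\quad\gamma_{2j\pm1}=4^{-m}p_1u(\tfrac12),\quad\Gamma(y)=4^{-m}\Pi(t)u(t).$$

Therefore

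$$\frac{H(y)}{\Gamma(y)}=\frac{(1-2t)u(0)+4^{-r}p_1p_2\Lambda(4t-1)u(\frac14)+p_1\Lambda(4t-2)u(\frac12)}{\Pi(t)u(t)}.$$

We bound this ratio by (5.3) and Lemma 5.3(a),(d).

- If $t\le1/8$, it is at most $(1-2t)(3.5/6)^r+4t(3.5/4)^r\le7/8$.
- If $1/8<t<1/4$, it is at most $(7/12+7/8)/2.55<1$.
- If $t=1/4$, it is at most $7/24+1/4<1$.
- If $1/4<t<1/2$, it is at most

$$(1-2t)\Big(\frac{12.5}{15.3}\Big)^r+(2-4t)\Big(\frac{5.1}{10.2}\Big)^r+(4t-1)\Big(\frac{5.1}{5.1}\Big)^r<2(1-2t)+(4t-1)=1.\qquad∎$$

**Proof of Theorem 5.1.** (a) The case $q=1$ is trivial. Otherwise $q$ is even and $q^{2m}\gamma_j=\Gamma(j/q)$. By Lemmas 5.4 and 5.2,

$$q^{2m}B(\mu)=2\sum_{j\ge1}\Gamma(j/q)|\mu_j|^2\ge2\sum_{k\ge1}\gamma_k\sum_{j\ge1}H_k(j/q)|\mu_j|^2\ge2\sum_{k\ge1}\gamma_k=\beta.$$

Equality forces $\mu_j=0$ whenever $q$ does not divide $j$. Then $\mu$ is invariant under translation by $1/q$. Having mass one and at most $q$ atoms, it is a translate of the uniform design. The converse follows from Proposition 2.2(a).

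(b) By Lemma 5.3(b) and (5.1), $B(\mu)\ge2\gamma_1q^{-2m}$. Now apply Lemma 5.3(c). ∎

We do not determine the exact minimum when $q$ is not a power of two. The uniform design, however, is then usually far from it. Define the *effective number of shifts* $q^*$ by $B_q=\beta(q^*)^{-2m}$, and put

$$\kappa=1-\frac{\log_2P(3/4)}{2m},\qquad\lambda=1-\frac1{2m}\int_0^1\log_2p(\xi)d\xi.$$

Both numbers are less than one. Some values are in Table 6.1.

**Theorem 5.5.** *Let $\phi$ be a Daubechies scaling function of order $m\ge2$.*

(a) *We have $q^*\le q$, with equality exactly when $q$ is a power of two.*

(b) *The set of limit points of $\log q^*/\log q$ is $[\kappa,1]$.*

(c) *For each $\epsilon>0$, the integers $q$ with $q^*\le q^{\lambda+\epsilon}$ have density one.*

**Proof.** (a) If $q$ is not a power of two, Lemma 5.3(b),(c) gives $B_q\ge2\gamma_q\ge5.1\gamma_1q^{-2m}>\beta q^{-2m}$. For powers of two, use Proposition 2.2(a).

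(b) We have $P(x)\le P(3/4)$ on $[0,3/4]$, and $P(x)P(4x(1-x))\le P(3/4)^2$ on $[3/4,1]$ (Cohen and Conze (1992); see Daubechies (1992), Section 7.1). Grouping the first $\lceil\log_2k\rceil$ factors of $w(k)$ singly or in pairs gives $\gamma_k\le Ck^{-2m\kappa}$. By (5.2), $P(3/4)\le3^r$, so $2m\kappa>2$. Summing over the multiples of $q$ yields $q^*\ge cq^\kappa$.

For $k=(4^J-1)/3$, Proposition 2.2(c) gives $w(k)\ge c\,w(4^J/3)\ge cP(3/4)^{2J}$. Thus

$$\gamma_k\asymp k^{-2m\kappa}\quad\text{and}\quad k^*\asymp k^\kappa\qquad\text{for }k=(4^J-1)/3.\tag{5.4}$$

Since $(2q)^*=2q^*$, the integers $2^i(4^J-1)/3$ produce every limit in $[\kappa,1]$.

(c) Let $\xi$ be uniform on $[0,2^J]$. By the ergodic theorem for the doubling map, $J^{-1}\sum_{j=1}^J\log_2p(\xi/2^j)\to\int_0^1\log_2p$ in probability. Since $p\ge1$ and $\log w$ is Lipschitz, $\gamma_q\ge\beta q^{-2m(\lambda+\epsilon)}$ for all but $o(2^J)$ integers $q\le2^J$. Finally, $B_q\ge\gamma_q$. ∎

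**Example 2.** (continued) The number $q=4^J+1$ divides $(16^J-1)/3$, so (5.4) gives $q^*\le Cq^{2\kappa}$. For $m=4$ we have $2\kappa<0.96$. Passing from $4^J$ to $4^J+1$ equally spaced shifts thus multiplies the bias constant by at least a positive power of $q$.

One might expect the lower bound $cq^{-2m}$ to hold for every wavelet of order $m$. It does not.

**Proposition 5.6.** *For every $m\ge1$ and $D\ge2$ there is a continuous, compactly supported, nondegenerate scaling function of order $m$ such that $B_q\le q^{-D}$ for infinitely many primes $q$.*

**Proof.** Let $M_N(\xi)=\cos^{2N}(\pi\xi)P_N(\sin^2\pi\xi)$. Take $M=(1-\epsilon)M_N+\epsilon M_m$, with $N>m$ and $0<\epsilon<1$. Then $M(\xi)+M(\xi+1/2)=1$ and $p>0$. Hence $M$ comes from a real, compactly supported, orthonormal scaling function of order $m$ (Daubechies (1992), Chapter 6).

Since $P_N(x)\le(4x)^{N-1}$ for $x\ge1/2$, we have for $0\le t\le1/3$

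$$M_N\Big(\frac{1-t}2\Big)\le\sin^2\Big(\frac{\pi t}2\Big)\sin^{2N-2}(\pi t)\le\Big(\frac34\Big)^{N-1}t.$$

So $M((1-t)/2)\le\eta t$ there, with $\eta=(3/4)^{N-1}+\epsilon$. Put $\theta=1/D$, and choose $N$ and $\epsilon$ so that $\rho=2^{-\theta}+4\eta^\theta<1$.

Let $g$ be even with period one, equal to $t^\theta$ on $[0,1/3]$ and to $4$ on $(1/3,1/2]$. Then

$$M\Big(\frac t2\Big)^\theta g\Big(\frac t2\Big)+M\Big(\frac{t+1}2\Big)^\theta g\Big(\frac{t+1}2\Big)\le\rho g(t).$$

On $[0,1/3]$ this follows from the bound on $M$. On $(1/3,1/2]$ the left side is at most $2$. Iterating $J$ times from $t=1/2$ gives

$$\sum_{k\text{ odd},\ 0<k<2^{J+1}}g(k/2^{J+1})\prod_{j=2}^{J+1}M(k/2^j)^\theta\le4\rho^J.$$

By Proposition 2.2(a), the sum of $\gamma_k^\theta$ over odd $k\in[2^{J-1},2^J)$ is therefore $O(\rho^J)$, and $\sum_{k\ge1}\gamma_k^\theta\log k<\infty$. By Proposition 2.2(c), $\tilde\phi$ is then integrable, so $\phi$ is continuous. (These two parts do not use the boundedness of $\phi$.)

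An integer $k$ has at most $\log_2k$ prime divisors, and $B_q^\theta\le\sum_{k\neq0}\gamma_{qk}^\theta$. Hence $\sum_{q\text{ prime}}B_q^\theta<\infty$. As $\sum_{q\text{ prime}}1/q$ diverges, $B_q^\theta\le1/q$ infinitely often. ∎

## 6. Efficiency

For a class $\mathcal F$ of densities, the best risk attainable by (1.1) with $q$ shifts is

$$R_{n,q}(\mathcal F)=\inf_{h>0}\ \inf_{\mu\in\mathcal D_q}\ \sup_{f\in\mathcal F}E\|\hat f_\mu-f\|^2.$$

Here $h$ and $\mu$ are nonrandom. No bound is placed on the weights.

**Theorem 6.1.** *Let $\phi$ be a spline or Daubechies scaling function of order $m$.*

(a) *Let $\mathcal F$ consist of the translates of a density $f\in H^{2m}$. Let $q=q_n\to\infty$, through powers of two in the Daubechies case. Then*

$$R_{n,q}(\mathcal F)\sim\min_{h>0}\Big\{\beta\|f^{(m)}\|^2\Big(\frac hq\Big)^{2m}+\beta^2\|f^{(2m)}\|^2h^{4m}+\frac{\|\Phi\|^2}{nh}\Big\},\tag{6.1}$$

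*and the uniform design attains this value asymptotically.*

(b) *Let $m\le s\le2m$ and $L>0$, and let $\mathcal F$ consist of the densities with $|f|_s\le L$. For large $n$, uniformly in $q\ge1$,*

$$R_{n,q}(\mathcal F)\asymp n^{-2s/(2s+1)}+(nq)^{-2m/(2m+1)}.$$

**Proof.** Average (4.1) over the translates $f_\tau$, $0\le\tau\le h$. Use Proposition 3.3(a), the bound $v(\mu)\ge\|\Phi\|^2$, and $\|Af\|^2\le2\|Af-f\|^2+2\|f\|^2$. For every design, the largest IMSE among these translates is then at least

$$\Big(1-\frac2n\Big)I_\mu(f,h)+\frac{\|\Phi\|^2}{nh}-\frac2n\|f\|^2.\tag{6.2}$$

Moreover, $I_\mu(f,h)\ge\int|\tilde f(\xi)|^2(1-|\tilde\phi(h\xi)|^2)^2d\xi$. This integral is positive and continuous in $h>0$, and tends to $\|f\|^2$ as $h\to\infty$. So for any fixed $h_0>0$ and large $n$, the risk is bounded away from zero over $h\ge h_0$. In the lower bounds we may therefore take $h$ as small as we wish.

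(a) The minimum in (6.1) tends to zero, and so does the minimizing $h$. Theorems 3.4 and 4.1(a) give the upper bound. For the lower bound, note that $I_\mu(f,h)\ge I_\mu(f_1,h)$, with $f_1$ as in the proof of Theorem 3.4. The latter quantity has the expansion (3.3) uniformly over all designs. Insert it in (6.2), and use $B(\mu)\ge\beta q^{-2m}$ from (5.1) or Theorem 5.1(a).

(b) Since $|\tilde f|\le1$, both $\|f\|$ and $|f|_m$ are bounded on $\mathcal F$. Use the uniform design whose size is the largest power of two not exceeding $q$. By (3.4) and (4.1), its risk is at most a constant times

$$h^{2s}+(h/q)^{2m}+(nh)^{-1}.\tag{6.3}$$

The minimum of (6.3) has the stated order, attained at $h=\min\{n^{-1/(2s+1)},(q^{2m}/n)^{1/(2m+1)}\}$.

Conversely, fix a band-limited density $f_0$ with $|f_0|_s\le L/2$, and put

$$f(x)=f_0(x)\{1+\epsilon h^s\cos(\pi x/(2h))\}.$$

For a small fixed $\epsilon$ and all small $h$, this is a density in $\mathcal F$. Its Fourier transform consists of three disjoint pieces, centered at $0$ and $\pm1/(4h)$. Proposition 3.3(b) gives $I_\mu(f,h)\ge c\{B(\mu)h^{2m}+h^{2s}\}$. By (5.1) or Theorem 5.1(b), (6.2) is then at least a constant times (6.3). ∎

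Thus, for these wavelets and $m\le s\le2m$, the classical rate $n^{-2s/(2s+1)}$ is attainable if and only if $q$ is at least of order

$$n^{(s-m)/\{m(2s+1)\}}.$$

In particular, of the order of $n^{1/(4m+1)}$ shifts are necessary and sufficient to improve the single-grid rate $n^{-2m/(2m+1)}$ to $n^{-4m/(4m+1)}$ when $s=2m$.

For fixed $q$, Theorems 3.4 and 4.1 show that the efficiency of $K^{(q)}$ relative to $K$, as defined in Huang (1999, Section 6), is $q^*/v_q$. This is at least $q$ when $q$ is a power of two. Table 6.1 gives the resulting efficiencies relative to the unaveraged spline kernel of the same order. The column $q=1$ is from Huang (1999).

Table 6.1. Exponents and efficiencies for Daubechies wavelets

| $m$ | $\kappa$ | $\lambda$ | efficiency, $q=1$ | efficiency, $q=4$ |
|---|---|---|---|---|
| 2 | 0.670 | 0.775 | 0.5773 | $\ge2.30$ |
| 3 | 0.545 | 0.696 | 0.4870 | $\ge1.94$ |
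| 4 | 0.478 | 0.654 | 0.4452 | $\ge1.78$ |
| 5 | 0.435 | 0.629 | 0.4207 | $\ge1.68$ |
| 6 | 0.405 | 0.611 | 0.4045 | $\ge1.61$ |

At each of these orders, four shifts make the Daubechies kernel more efficient than the unaveraged spline kernel.
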